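# The Best Convex Loss for the Nonparametric *M*-Estimator with a Multivariate Response

Claude

*Autonomous unpublished manuscript*

**Abstract:** For errors in $\mathbb R^p$ with a positive, locally Lipschitz density $f$ and finite Fisher information, we determine the $L^2$ closure of the set of influence functions produced by convex losses. For the whole vector, these are linear images of block triangular maps whose blocks are gradients of convex functions. For one linear contrast, they are the influence functions that are monotone in some direction, and this gives an exact formula for the smallest variance. If $f^{-1/\beta}$ is convex for some $\beta>1$, the supremum over convex losses of the efficiency for any given contrast is at least $1-\beta^{-2}$. This constant is sharp in every dimension. For spherical Cauchy errors, the determinant of the sandwich matrix is at least $(\pi/2)^p$ for every convex increasing function of a norm, Huber's included, while its infimum over convex losses is at most $(p+1)(p+3)/3$. For symmetric errors, under polynomial α-mixing and smoothness conditions, a local linear *M*-estimator with a data-driven convex loss has a weak Bahadur representation and attains the optimal variance or determinant.

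**AMS subject classification:** 62G20, 62G35, 62H12.

**Key words and phrases:** Asymptotic efficiency; Convex loss; Heavy tails; Influence function; Strong mixing.

## 1 Introduction

Let $(X_i,Y_i)$, $i\ge1$, be a strictly stationary α-mixing sequence in $\mathbb R^d\times\mathbb R^p$, with $Y_i=m(X_i)+\varepsilon_i$. Given a convex loss $\rho$ on $\mathbb R^p$, a kernel $K$ and a bandwidth $h=h_n$, the local linear *M*-estimator is

$$
(\hat m(x),\hat m'(x))=\arg\min_{(a,b)}\sum_{i=1}^nK_i\,\rho\big(Y_i-a-b(X_i-x)\big),\qquad K_i=K\Big(\frac{X_i-x}{h}\Big).\tag{1.1}
$$

The loss enters the limiting covariance through the sandwich matrix

$$
V_\rho=H_\rho^{-1}\,\mathbb E\big[\nabla\rho(\varepsilon)\nabla\rho(\varepsilon)^T\big]H_\rho^{-1},\qquad H_\rho=\mathbb E\nabla^2\rho(\varepsilon),\tag{1.2}
$$

where $\varepsilon$ has the error law at $x$. Cheng and De Gooijer (2005) studied the Bahadur representation of (1.1). For heavy-tailed series they took Huber's function of the Euclidean norm, and proposed in their (3.1) to tune its threshold by minimizing $\det V_\rho$. Behind this proposal lies a more basic question: how small can $V_\rho$ be over all convex losses, and how much efficiency does convexity cost?

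For $p=1$, Feng, Kao, Xu and Samworth (2024) showed that the derivative of the best convex loss is the monotone projection of the score, and attained its variance adaptively in linear regression. Its efficiency is one exactly when the error density is log-concave, and is about $0.878$ for Cauchy errors. For $p\ge2$, the classical theory of Maronna (1976) and Collins (1982) works with radial estimating functions. Bahadur representations for a given loss and scalar mixing responses are in Kong, Linton and Xia (2010). Adaptation to a scalar error law without a convexity constraint is treated by Linton and Xiao (2007) and Young, Shah and Samworth (2026). We know of no earlier solution of the convex problem for $p\ge2$.

In this paper we solve it in every dimension, for positive, locally Lipschitz densities with finite Fisher information. The answer differs from the scalar one in three respects.

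1. There need not be a smallest covariance matrix, so the best loss depends on the criterion.
2. Convex losses can approach full efficiency for a contrast when the density is far from log-concave.
3. Even for spherical errors, every radial loss can be worse than the optimum, in determinant, by a factor exponential in $p$.

We also find the exact worst-case efficiency for a contrast over the heavy-tailed classes of Borell (1975). This inequality appears to be new even for $p=1$.

Some ideas in the proofs have earlier sources. Carlier, Galichon and Santambrogio (2010) showed that anisotropic optimal transport maps degenerate to a triangular map. One of our constructions imitates the one-step estimator; see Bickel (1975). Selection by estimated variance goes back to Jaeckel (1971), and was used for scalar local *M*-estimators by Chichignoud and Lederer (2014).

Section 2 contains the theorems and their proofs. Section 3 works out two heavy-tailed examples. The appendix collects auxiliary lemmas.

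We write $f$ for the density of $\varepsilon$, $s=-\nabla f/f$ for its score and $\mathcal I=\mathbb E\,ss^T$. The Euclidean norm is $|\cdot|$, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2=L^2(f)$. Derivatives of $L^2$ functions are distributional. To mollify means to convolve with a smooth, compactly supported approximate identity that is nonnegative.

## 2 Main Results and Their Proofs

The conditions are as follows. Only A1 is needed before Theorem 2.5.

**A1.** *The density $f$ is positive and locally Lipschitz on $\mathbb R^p$, and $\mathbb E|s|^2<\infty$.*

**A2.** *For some $\theta>2$, $\alpha(k)=O(k^{-\theta})$. Also $nh^d\asymp n^{2\gamma}$ with $\frac1{\theta+1}<\gamma\le\frac2{d+4}$. The densities of $(X_1,X_{1+k})$ are bounded near $(x,x)$, uniformly in $k\ge1$.*

**A3.** *For $z$ near $x$, the law $P_z$ of $\varepsilon_1$ given $X_1=z$ is symmetric about the origin. The law $P_x$ has density $f$, and $X_1$ has a density $f_X$ with $f_X(x)>0$. For some $\kappa>0$,*
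$$\|P_z-P_x\|_{TV}+|f_X(z)-f_X(x)|=O(|z-x|^\kappa).$$

**A4.** *The function $m$ is twice continuously differentiable near $x$. The kernel is a bounded, even, compactly supported probability density.*

Let $\mathcal R$ be the set of convex $\rho:\mathbb R^p\to\mathbb R$ such that $\nabla\rho\in L^2$, $\mathbb E\nabla\rho=0$, and $H_\rho:=\mathbb E[\nabla\rho\,s^T]$ is nonsingular. Let $\mathcal R_0$ consist of its smooth members whose derivatives of every order $\ge1$ are bounded. By Lemma A.1, $H_\rho$ is symmetric and positive definite, and agrees with (1.2) on $\mathcal R_0$. The influence function is $\varphi_\rho=H_\rho^{-1}\nabla\rho$, and $V_\rho=\mathbb E\varphi_\rho\varphi_\rho^T$. For $t\ne0$ put

$$
\sigma^2(t)=\inf_{\rho\in\mathcal R}t^TV_\rho t,\qquad \Delta=\inf_{\rho\in\mathcal R}\det V_\rho .
$$

Every $\varphi\in L^2$ with $\mathbb E\varphi s^T=I_p$, in particular $\varphi_\rho$, satisfies

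$$
\mathbb E\varphi\varphi^T=\mathcal I^{-1}+\mathbb E(\varphi-\mathcal I^{-1}s)(\varphi-\mathcal I^{-1}s)^T.\tag{2.1}
$$

Call an $L^2$ map $g:\mathbb R^p\to\mathbb R^p$ *triangular* if, in some orthonormal coordinates split into blocks $y=(y_1,\dots,y_r)$ and $g=(g_1,\dots,g_r)$,

$$
D_{y_l}g_k=0\ \text{ for }l>k,\qquad D_{y_k}g_k\ \text{ is symmetric and positive semidefinite.}\tag{2.2}
$$

Thus $g_k$ is the gradient of a convex function of $y_k$, and may depend arbitrarily on the earlier blocks. By Lemma A.1, $A=\mathbb E\,gs^T$ is block lower triangular, with symmetric positive semidefinite diagonal blocks. Define

$$
\mathcal T=\{A^{-1}g:\ g\text{ triangular},\ \mathbb Eg=0,\ A=\mathbb E\,gs^T\text{ nonsingular}\}.
$$

**Theorem 2.1.** *Under A1, the $L^2$ closure of $\{\varphi_\rho:\rho\in\mathcal R\}$ is $\mathcal T$. The same holds with $\mathcal R_0$ in place of $\mathcal R$. Moreover, $\Delta=\min_{\varphi\in\mathcal T}\det\mathbb E\varphi\varphi^T$.*

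**Proof.** Suppose that $\varphi_{\rho_n}\to\varphi$ weakly in $L^2$. Then $\mathbb E\varphi=0$ and $\mathbb E\varphi s^T=I_p$. Write $H_{\rho_n}=O_n^T\Lambda_nO_n$, with $O_n$ orthogonal and $\Lambda_n$ diagonal with entries $\lambda_{n,1}\ge\dots\ge\lambda_{n,p}>0$.

Pass to a subsequence along which $O_n\to O$ and all ratios $\lambda_{n,j+1}/\lambda_{n,j}$ converge. Cut $\{1,\dots,p\}$ into blocks where the limiting ratio is zero. The $k$th block of $\Lambda_n$, divided by its first entry, tends to a positive diagonal matrix $\Gamma_k$.

The maps $\psi_n(y)=O_n\varphi_{\rho_n}(O_n^Ty)$ converge as distributions to $\psi(y)=O\varphi(O^Ty)$. Since $\Lambda_n\psi_n$ is the gradient of a convex function, $\Lambda_nD\psi_n$ is symmetric and positive semidefinite. If $i$ lies in an earlier block than $j$, symmetry gives

$$
\partial_j\psi_{n,i}=\frac{\lambda_{n,j}}{\lambda_{n,i}}\,\partial_i\psi_{n,j}\longrightarrow0 .
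$$

Taking limits in the rescaled diagonal blocks shows that $\Gamma_kD_{y_k}\psi_k$ is symmetric and positive semidefinite. Hence $\operatorname{diag}(\Gamma_k)\psi$ satisfies (2.2), and $\varphi\in\mathcal T$.

Conversely, let $\varphi=A^{-1}g\in\mathcal T$. Lemma 2.6 below provides smooth convex $\rho_n$, with bounded derivatives and centred gradients, and matrices $B_n$ such that $B_n\nabla\rho_n\to g$. Then $B_nH_{\rho_n}\to A$. So $\rho_n\in\mathcal R_0$ for large $n$, and

$$
\varphi_{\rho_n}=(B_nH_{\rho_n})^{-1}B_n\nabla\rho_n\to\varphi .
$$

Finally, let $\det V_{\rho_n}\to\Delta$. As $V_{\rho_n}\ge\mathcal I^{-1}$, these matrices are bounded. Along a subsequence, $V_{\rho_n}\to V$ and $\varphi_{\rho_n}$ converges weakly to some $\varphi\in\mathcal T$. Weak lower semicontinuity gives $\mathbb E\varphi\varphi^T\le V$, so the minimum is attained. □

For $v\ne0$, let $\mathcal C_v$ be the closed convex cone of scalar $\phi\in L^2$ with $\partial_v\phi\ge0$. Let $\Pi_v$ be the projection onto it. This is isotonic regression, with weight $f$, on each line parallel to $v$.

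**Theorem 2.2.** *Assume A1 and let $t\ne0$. The $L^2$ closure of $\{t^T\varphi_\rho\}$, over either $\mathcal R$ or $\mathcal R_0$, is*

$$
\{\phi:\ \mathbb E\phi=0,\ \ \mathbb E\phi s=t,\ \ \phi\in\mathcal C_v\text{ for some }v\ne0\}.\tag{2.3}
$$

*The value $\sigma^2(t)$ is the minimum of $\|\phi\|^2$ over this set, and*

$$
\sigma^2(t)=\min_{|v|=1}\ \sup_{u\in\mathbb R^p}\big\{2u^Tt-\|\Pi_v(u^Ts)\|^2\big\}.\tag{2.4}
$$

**Proof.** We have $t^T\varphi_\rho=\partial_w\rho\in\mathcal C_w$ with $w=H_\rho^{-1}t$. If $\phi_n\in\mathcal C_{v_n}$ converge weakly to $\phi$ and the unit vectors $v_n$ tend to $v$, then $\partial_v\phi\ge0$. So (2.3) contains every $t^T\varphi_\rho$ and is weakly sequentially closed. In particular, the norm attains its minimum there.

Now let $\phi$ belong to (2.3). Rotate so that $v=e_p$, and write $y=(y',y_p)$ and $t=(t',t_p)$. Put $q(y')=\nabla\sqrt{1+|y'|^2}$. This map is bounded, and its Jacobian is bounded and positive definite. By Lemma A.1, $t_p=\int f\,d(\partial_p\phi)\ge0$.

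*Case $t_p>0$.* The map $g=(q-\mathbb Eq,\ \phi)$ is triangular; for $p=1$ take $g=\phi$. The matrix $A=\mathbb E\,gs^T$ is nonsingular, and its last row is $t^T$. Therefore $t^TA^{-1}g=\phi$, and Theorem 2.1 gives the required approximation.

*Case $t_p=0$.* Here $p\ge2$, $t'\ne0$, and $\phi$ depends on $y'$ only. Take smooth compactly supported $G_n(y')\to\phi$ in $L^2$. Then $\mathbb E\nabla G_n\to t'$. Put $z_n=y'-\delta_ny_pt'$, where $\delta_n\downarrow0$ so fast that still $G_n(z_n)\to\phi$ and $\mathbb E\nabla G_n(z_n)\to t'$. Since $\mathbb E\,Dq(z_n)$ has a positive definite limit, there are vectors $c_n\to0$ with

$$
\mathbb E\nabla G_n(z_n)+\mathbb E[Dq(z_n)]\,c_n=t'.
$$

Define

$$
\phi_n=G_n(z_n)+c_n^Tq(z_n)+\frac{\delta_n|t'|^2}{\mathbb E[(1+\varepsilon_p^2)^{-1}]}\arctan y_p .
$$

Then $\phi_n\to\phi$ and $\mathbb E\phi_ns=\mathbb E\nabla\phi_n=(t',0)=t$. The variable $z_n$ is constant along $v_n=(\delta_nt',1)$, so $\phi_n\in\mathcal C_{v_n}$. Since $t^Tv_n>0$, the first case applies to $\phi_n-\mathbb E\phi_n$. This proves that (2.3) is the closure.

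For (2.4), fix $v$ and let $F_v(t)=\inf\{\|\phi\|^2:\phi\in\mathcal C_v,\ \mathbb E\phi s=t\}$. Centring preserves both constraints, so $\sigma^2(t)=\min_{|v|=1}F_v(t)$. The function $F_v$ is convex and vanishes at zero. It is lower semicontinuous by weak compactness. Also

$$
\sup_t\{2u^Tt-F_v(t)\}=\sup_{\phi\in\mathcal C_v}\{2\langle\phi,u^Ts\rangle-\|\phi\|^2\}=\|\Pi_v(u^Ts)\|^2 .
$$

A proper lower semicontinuous convex function equals its biconjugate, which gives (2.4). □

For $p=1$, (2.4) reduces to the value $\sigma^2(1)=\|\Pi_1s\|^{-2}$ found by Feng et al. (2024).

**Corollary 2.3.** *Assume A1. Then $\sigma^2(t)=t^T\mathcal I^{-1}t$ if and only if $t^T\mathcal I^{-1}s\in\mathcal C_v$ for some $v\neq0$. Also, $\Delta=\det\mathcal I^{-1}$ if and only if $f$ is log-concave.*

**Proof.** If $\mathbb E\phi s=t$, then $\|\phi\|^2=t^T\mathcal I^{-1}t+\|\phi-t^T\mathcal I^{-1}s\|^2$. With Theorem 2.2 this proves the first claim.

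By (2.1) and Theorem 2.1, the second equality means that $\mathcal I^{-1}s\in\mathcal T$. For log-concave $f$ this holds with a single block. Conversely, suppose that $\mathcal I^{-1}s=A^{-1}g$. Mollify $\ell=-\log f$ and $g$ to obtain

$$\mathcal I^{-1}\nabla^2\ell^\delta=A^{-1}Dg^\delta .$$

The right side is block triangular. Each diagonal block is the product of a positive definite and a positive semidefinite matrix, so all eigenvalues are nonnegative. Hence $\nabla^2\ell^\delta\ge0$, and $\ell$ is convex. □

We next find the worst-case cost of convexity. The class below contains the Student density with $\nu$ degrees of freedom when $\beta=p+\nu$. For $\beta=p\ge2$ it contains all densities of Borell's convex measures that satisfy A1.

**Theorem 2.4.** *Let $p\ge1$, $\beta>1$ and $t\ne0$. Over all densities $f$ that satisfy A1 and for which $f^{-1/\beta}$ is convex,*

$$
\inf_f\ \frac{t^T\mathcal I^{-1}t}{\sigma^2(t)}=1-\frac1{\beta^2}.
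$$

**Proof.** *The lower bound.* Put $U=f^{-1/\beta}$. Its open sublevel sets are convex and have finite volume, so $U(y)\to\infty$ as $|y|\to\infty$.

For $u\ne0$, apply Lemma 2.7 below to $\tau\mapsto U(y+\tau u)$. Let $\phi_u(y)$ be the value at $\tau=0$ of the function $(1-1/\beta)M$ defined there, and put $\phi_0=0$. Integrating the lemma over the lines parallel to $u$ gives

$$
\phi_u\in\mathcal C_u,\qquad\|u^Ts-\phi_u\|\le\beta^{-1}\|u^Ts\|.\tag{2.5}
$$

The distance from $u^Ts$ to the span of $\phi_u$ obeys the same bound. Hence

$$
\langle\phi_u,u^Ts\rangle^2\ge(1-\beta^{-2})\,\|\phi_u\|^2\,\|u^Ts\|^2.\tag{2.6}
$$

It remains to choose $u$ so that $T(u):=\mathbb E\phi_us$ equals $t$. If $u_n\to u\ne0$, the second part of Lemma 2.7 gives $\phi_{u_n}\to\phi_u$ almost everywhere. The sequence is bounded in $L^2$, so it also converges weakly. Thus $T$ is continuous, with continuity at zero following from (2.5).

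Write $|u|_{\mathcal I}=\|u^Ts\|$. Projecting (2.5) onto the span of the components of $s$ yields

$$|u-\mathcal I^{-1}T(u)|_{\mathcal I}\le\beta^{-1}|u|_{\mathcal I}.$$

Therefore $u\mapsto\mathcal I^{-1}t+u-\mathcal I^{-1}T(u)$ maps a large $|\cdot|_{\mathcal I}$-ball into itself. By Brouwer's theorem it has a fixed point $u$, and there $T(u)=t$. For this $u$,

$$\langle\phi_u,u^Ts\rangle^2=(u^Tt)^2\le\|u^Ts\|^2\,t^T\mathcal I^{-1}t .$$

Theorem 2.2, applied to $\phi_u-\mathbb E\phi_u$, and (2.6) now give $\sigma^2(t)\le\|\phi_u\|^2\le t^T\mathcal I^{-1}t/(1-\beta^{-2})$.

*Sharpness.* For $L\ge1$ let

$$f=c_LU^{-\beta},\qquad U(y)=1+L\big(e^{|y|-1}-1\big)_+ .$$

This density is in the class, and $\mathcal I=\iota_LI_p$ for a scalar $\iota_L$. As $L\to\infty$, $c_L$ has a positive limit. Take $u$ to be a positive multiple of $t$ in (2.4) and use rotation invariance. For any fixed unit vector $v$, this gives

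$$
\frac{t^T\mathcal I^{-1}t}{\sigma^2(t)}\le\max_{|u|=1}\frac{\|\Pi_v(u^Ts)\|^2}{\iota_L}.
$$

The functions $u\mapsto\|\Pi_v(u^Ts)\|/\sqrt{\iota_L}$ are 1-Lipschitz. So it suffices to bound the upper limit of the last ratio for each fixed unit vector $u$.

Write $\omega=y/|y|$, and let $U'$ be the radial derivative of $U$. It vanishes inside the unit ball and equals $L+U-1$ outside. If $|\Theta(\omega,w)|\le C/w$, the substitution $w=U$ gives

$$
\frac{\|U'\,\Theta(\omega,U)\|^2}{c_LL}\longrightarrow\int_{S^{p-1}}\int_1^\infty\Theta(\omega,w)^2w^{-\beta}\,dw\,d\omega .\tag{2.7}
$$

Here dominated convergence applies because $U'/L\le w$ and $|y|\le1+\log w$. In particular, since $u^Ts=U'\beta\,u^T\omega/U$,

$$
\frac{\iota_L}{c_LL}\longrightarrow\frac{\beta^2}{\beta+1}\int(u^T\omega)^2d\omega.\tag{2.8}
$$

Let $k_1,k_2\ge0$ be smooth functions on the sphere. Let $\zeta\ge0$ be smooth, zero near $0$ and equal to one on $[1,\infty)$. For $\eta>0$ put $\Psi(w)=(w^{1-\beta}-w^{-\beta}-\eta)_+$, which has compact support in $(1,\infty)$. Define

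$$F=c_L\big\{k_1(\omega)\Psi(U)+k_2(\omega)\zeta(|y|)U^{-\beta}\big\}\ge0 .$$

By Lemma A.1, $\langle\phi,\partial_vF/f\rangle\le0$ for all $\phi\in\mathcal C_v$. Taking $\phi=\Pi_v(u^Ts)$ gives

$$\|\Pi_v(u^Ts)\|\le\|u^Ts-\partial_vF/f\| .$$

Differentiation shows that $u^Ts-\partial_vF/f=U'\Theta(\omega,U)+O(1)$, uniformly in $y$ and $L$, where

$$
\Theta(\omega,w)=(u^T\omega+k_2\,v^T\omega)\frac\beta w-k_1\,v^T\omega\;\Psi'(w)w^\beta .
$$

As $\iota_L\to\infty$, the $O(1)$ term is negligible. The upper limit we seek is therefore at most the ratio of the limits in (2.7) and (2.8).

Let $E=\{\omega:(u^T\omega)(v^T\omega)>0\}$. We can choose $k_1,k_2\ge0$ so that $k_1v^T\omega$ approaches $u^T\omega\,1_E$ and $k_2v^T\omega$ approaches $-u^T\omega\,1_{E^c}$ in $L^2(d\omega)$. As $\eta\to0$, $\Psi'(w)w^\beta\to\beta/w-(\beta-1)$ boundedly. So $\Theta$ approaches $(\beta-1)u^T\omega\,1_E$ in $L^2(w^{-\beta}dw\,d\omega)$. For this function the integral in (2.7) is at most $(\beta-1)\int(u^T\omega)^2d\omega$. Dividing by (2.8) gives $1-\beta^{-2}$. □

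We now choose the loss from the data. Let $\Phi(V)$ denote either $t^TVt$ or $\det V$. Enumerate as $\rho_1,\rho_2,\dots$ the convex functions

$$
\rho(y)=\log\sum_{l=1}^Lc_l\cosh(a_l^Ty),\tag{2.9}
$$

where $L\geq 1$, the $c_l>0$ are rational, and the $a_l\in\mathbb Q^p$ span $\mathbb R^p$. Let $J_n$ be the set of $j\le\log n$ for which all derivatives of $\rho_j$ of orders one to three are bounded by $\log n$.

The selection uses only the first $n_0=\lfloor n^{1-\gamma}\rfloor$ observations.

1. Compute (1.1) with the loss $\rho_1$, and call the result $\tilde m(x)$.
2. Obtain $\hat H_j$ and $\hat V_j$ from (1.2), replacing expectations by $K_i$-weighted averages over the residuals $Y_i-\tilde m(x)$.
3. Let $\hat\jmath$ minimize $\Phi(\hat V_j)$ among the $j\in J_n$ with $\hat H_j\ge I_p/\log n$. Take the smallest minimizer, and put $\hat\jmath=1$ if any step is undefined.

Finally compute $\hat m(x)$ from all $n$ observations with the loss $\hat\rho=\rho_{\hat\jmath}$.

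**Theorem 2.5.** *Assume A1–A4. Then $\Phi(V_{\hat\rho})\to\inf_{\rho\in\mathcal R}\Phi(V_\rho)$ in probability, and*

$$
Z_n:=\sqrt{nh^d}\,\big(\hat m(x)-m(x)-h^2\mu\big)=\frac1{f_X(x)\sqrt{nh^d}}\sum_{i=1}^nK_i\varphi_{\hat\rho}(\varepsilon_i)+o_P(1),\tag{2.10}
$$

*where $\mu_l=\frac12\int z^T\nabla^2m_l(x)z\,K(z)\,dz$. With $c_K=\int K^2/f_X(x)$, we have $V_{\hat\rho}^{-1/2}Z_n\to N(0,c_KI_p)$ in distribution. If $\Phi(V)=t^TVt$, then $t^TZ_n\to N(0,c_K\sigma^2(t))$ in distribution.*

**Proof.** Abbreviate the subscript $\rho_j$ to $j$, and let $J_n'=\{j\in J_n:H_j\ge I_p/(2\log n)\}$. Call a quantity *small* if it is $O_P(n^{-c})$ for some $c>0$, uniformly over the indices considered. There are at most $\log n$ indices, so uniformity follows from Lemma A.3(i), Chebyshev's inequality and a union bound. Powers of $\log n$ do not affect smallness.

*Expansion.* Put $N=nh^df_X(x)$ and

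$$\zeta_i=\begin{pmatrix}1\\(X_i-x)/h\end{pmatrix},\qquad r_i=m(X_i)-m(x)-m'(x)(X_i-x).$$

When $K_i\neq0$, $r_i=O(h^2)=O(N^{-1/2})$ by A2. In the variable $\vartheta=\operatorname{vec}(a-m(x),h(b-m'(x)))$, the criterion is

$$Q_j(\vartheta)=N^{-1}\sum_iK_i\,\rho_j\big(\varepsilon_i+r_i-(\zeta_i^T\otimes I_p)\vartheta\big).$$

By A3 and Lemma A.3(i), the sum $N^{-1}\sum_iK_i\zeta_i\otimes(\nabla^2\rho_j(\varepsilon_i)-H_j)r_i$ has mean $O(h^{2+\kappa}\log n)$ and standard deviation $O(h^2N^{-1/2}\log n)$. Taylor's formula therefore gives

$$
-\nabla Q_j(0)=N^{-1}\sum_iK_i\,\zeta_i\otimes\{\nabla\rho_j(\varepsilon_i)+H_jr_i\}+N^{-1/2}\cdot\text{small}.
$$

In the same way, with $S=\operatorname{diag}(1,\int zz^TK)$ and uniformly in $\vartheta$,

$$
\nabla^2Q_j(\vartheta)=S\otimes H_j+\text{small}+|\vartheta|\,O_P(\log n).
$$

The gradient $\nabla\rho_j$ is odd, so the terms containing it have mean zero. Hence $\max_j|\nabla Q_j(0)|=O_P(N^{-1/2}\log^2n)$.

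With probability tending to one, every $Q_j$ with $j\in J_n'$ has Hessian bounded below by a constant times $1/\log n$ on $|\vartheta|\le N^{-1/4}$. By convexity it then has a unique global minimizer, of size $O_P(N^{-1/2}\log^3n)$. Expanding the gradient between zero and this minimizer, and taking the first block, gives

$$
\hat m_j(x)-m(x)=N^{-1}\sum_iK_i\varphi_j(\varepsilon_i)+N^{-1}\sum_iK_ir_i+N^{-1/2}\cdot\text{small},\qquad j\in J_n'.\tag{2.11}
$$

The second sum does not depend on $j$ and equals $h^2\mu+o_P(h^2)$.

*Selection.* Since $n_0h^d\asymp n^\gamma$, the same argument shows that $\tilde m(x)-m(x)$ is small. Where $K_i\neq0$, the residuals thus differ from $\varepsilon_i$ by a uniformly small amount. It follows that both averages in step 2 have small errors on $J_n$. Consequently $\Phi(\hat V_j)-\Phi(V_j)$ is small on $J_n'$.

With probability tending to one, all indices admitted in step 3 lie in $J_n'$, and any fixed index is admitted. Hence $\Phi(V_{\hat\jmath})\to\inf_j\Phi(V_j)$ in probability. By Lemma A.2 this is the infimum over $\mathcal R$. Also, (2.11) gives (2.10).

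*Normality.* Let $g_j$ be either $e^TV_j^{-1/2}\varphi_j$ for a fixed unit vector $e$, or $t^T\varphi_j/(t^TV_jt)^{1/2}$. It is odd and has norm one. Since $V_j\ge\mathcal I^{-1}$, it is $O(\log^2n)$ for $j\in J_n'$.

The terms with $i\le2n_0$ make a small contribution to $(nh^d)^{-1/2}\sum_iK_ig_j(\varepsilon_i)$. Call the remaining part $T_j$. Lemma A.3(ii) applies along every deterministic sequence $j_n\in J_n'$. So at each argument $\lambda$, the characteristic functions of the $T_j$ converge uniformly in $j$ to that of $N(0,f_X(x)\int K^2)$. Moreover, by the mixing inequality stated in the proof of that lemma,

$$
\sum_{j\in J_n'}\big|\operatorname{cov}(1_{\{\hat\jmath=j\}},e^{\mathrm i\lambda T_j})\big|\le16\,\alpha(n_0)\log n\to0 .
$$

Thus $T_{\hat\jmath}$ has the same normal limit. Both assertions now follow from (2.10) and the Cramér–Wold device. □

It remains to prove the two lemmas used in Theorems 2.1 and 2.4.

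**Lemma 2.6.** *Assume A1, and let $g$ be triangular with $\mathbb Eg=0$. There are matrices $B_n$ and smooth convex functions $\rho_n$, with bounded derivatives of every order $\ge1$ and $\mathbb E\nabla\rho_n=0$, such that $B_n\nabla\rho_n\to g$ in $L^2$.*

**Proof.** Work in the coordinates of (2.2). We first reduce to bounded smooth $g$. A mollification $g^\delta$ satisfies (2.2). So $g_k^\delta$ is the $y_k$-gradient of

$$
R_k(y_1,\dots,y_k)=\int_0^1y_k^Tg_k^\delta(y_1,\dots,y_{k-1},\tau y_k)\,d\tau,\tag{2.12}
$$

which is convex in $y_k$.

Fix the earlier blocks. Replace $R_k$ by the supremum of its tangent planes at those rational points $y_k$ where $|g_k^\delta|<L$, or by zero if there are none. The new function is jointly measurable, and is convex and $L$-Lipschitz in $y_k$. Its $y_k$-gradient $g_k^{\delta,L}$ equals $g_k^\delta$ on $\{|g_k^\delta|<L\}$. Since $g^\delta\to g$ almost everywhere,

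$$\limsup_{\delta\to0}\|g_k^{\delta,L}-g_k\|^2\le4\,\mathbb E|g_k|^21_{\{|g_k|\ge L\}} .$$

This tends to zero as $L\to\infty$. Mollify once more and add a small multiple of $\nabla\sqrt{1+|y_k|^2}$. We may thus assume that $g$ is smooth and bounded, with every $D_{y_k}g_k$ positive definite. Centring is restored at the end.

Define $R_k$ by (2.12) for this $g$, and put

$$R^\eta=\sum_{k=1}^r\eta^kR_k,\qquad B=\operatorname{diag}(\eta^{-1}I,\dots,\eta^{-r}I).$$

Fix a closed ball $\mathcal B$. The $(k,l)$ block of $B^{1/2}\nabla^2R^\eta B^{1/2}$ is

$$\sum_{j\ge\max(k,l)}\eta^{\,j-(k+l)/2}D_{y_k}D_{y_l}R_j .$$

As $\eta\to0$, this tends uniformly on $\mathcal B$ to $D_{y_k}g_k$ if $k=l$, and to zero otherwise. So $R^\eta$ is convex on $\mathcal B$ for small $\eta$. Likewise, $B\nabla R^\eta\to g$ uniformly on $\mathcal B$.

Let $\rho$ be the supremum of the tangent planes of $R^\eta$ at the points of $\mathcal B$. It is convex and Lipschitz on $\mathbb R^p$, and equals $R^\eta$ on $\mathcal B$. Its gradient lies in the convex hull of $\nabla R^\eta(\mathcal B)$. Hence $|B\nabla\rho|\le\sup|g|+1$ almost everywhere for small $\eta$, and

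$$\limsup_{\eta\to0}\|B\nabla\rho-g\|^2\le(2\sup|g|+1)^2\,\mathbb P(\varepsilon\notin\mathcal B).$$

Take $\mathcal B$ large, mollify $\rho$, and subtract the linear function $y^T\mathbb E\nabla\rho$. The last step cannot increase the distance to the original centred map. □

**Lemma 2.7.** *Let $\beta>1$, and let $U:\mathbb R\to(0,\infty)$ be convex and tend to infinity at both ends. With $U'$ the right derivative, put $f=U^{-\beta}$, $s=\beta U'/U$ and*

$$M(\tau)=\sup_{w\le\tau}s(w)_+-\sup_{w\ge\tau}s(w)_- .$$

*Then $M$ is nondecreasing and*

$$
\int\big\{s-(1-\beta^{-1})M\big\}^2f\le\beta^{-2}\int s^2f.\tag{2.13}
$$

*If functions $U_n$ of this kind converge pointwise to $U$, then $M_n(\tau)\to M(\tau)$ wherever $U$ is differentiable.*

**Proof.** Monotonicity is clear. For the convergence, we use the following fact about convex functions (Rockafellar, 1970, Theorem 24.5). If $U_n\to U$ and $w_n\to w$, every limit point of $U_n'(w_n)$ lies between the one-sided derivatives of $U$ at $w$.

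For large $n$, $s_n$ is therefore negative to the left of a fixed compact interval and positive to its right. Both suprema may thus be taken over a fixed compact set, and the fact above bounds their upper limits by the suprema for $U$. For the lower limits, note that the suprema for $U$ can be computed over its points of differentiability, where $s_n\to s$.

For (2.13), first let $U$ be smooth and put $a=1/\beta$. Then $f'=-sf$ and $s'\ge-as^2$. Also

$$\{s-(1-a)M\}^2-a^2s^2=(1-a)\,G,\qquad G=(1+a)s^2-2Ms+(1-a)M^2,$$

and $G=0$ where $M=s$.

To the right of the minimizers of $U$, consider a component $(b,c)$ of $\{M>s\}$. On it $s>0$, and $M$ is constant and equal to $s(b)$. The function $W=f(M-s)^2/s$ is nonnegative, vanishes at $b$, and satisfies

$$
W'=-f(M-s)^2+f\Big(1-\frac{M^2}{s^2}\Big)s'\le-f(M-s)^2+af(M^2-s^2)=-fG .
$$

Hence $\int_b^\tau Gf\le0$ for every $\tau\in(b,c)$. The left side is treated by reflection.

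This proves (2.13) with both integrals restricted to any compact interval containing the minimizers in its interior. For general $U$, mollify and use bounded convergence on such an interval. Then let the interval increase to $\mathbb R$. □

## 3 Some Illustrations

**Example 3.1.** Let $p\ge2$, and let the errors have independent coordinates and satisfy A1. The efficient influence function for the first coordinate is $s_1(y_1)/\mathcal I_{11}$. It is constant in the direction $e_2$, and so belongs to $\mathcal C_{e_2}$. The same reasoning applies to each coordinate, and Corollary 2.3 gives

$$\sigma^2(e_k)=1/\mathcal I_{kk},\qquad k=1,\dots,p .$$

Thus convex losses approach full efficiency for any one coordinate, whatever the shape of the marginal densities. This covers the normal–Cauchy errors in Example 3.1 of Cheng and De Gooijer (2005). For Cauchy coordinates, the presence of an independent second response raises the best convex efficiency from about $0.878$ to one.

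If some marginal is not log-concave, the closure of $\{V_\rho\}$ has no smallest element. Indeed, such an element would dominate $\mathcal I^{-1}$ and have the same diagonal. It would then equal $\mathcal I^{-1}$, contrary to Corollary 2.3.

**Example 3.2.** Let $f(y)\propto(1+|y|^2)^{-(p+1)/2}$ be the spherical Cauchy density. Here $\mathcal I=\frac{p+1}{p+3}I_p$ (Lange, Little and Taylor, 1989). Theorem 2.4 with $\beta=p+1$ gives, for unit vectors $t$,

$$
\frac{p+3}{p+1}\le\sigma^2(t)\le\frac{(p+1)(p+3)}{p(p+2)} .
$$

For the determinant, let $g_k(y_1,\dots,y_k)$ be the function $\phi_{e_k}$ of (2.5), built from the marginal law of the first $k$ coordinates. That law is spherical Cauchy, with $\beta=k+1$. Each $g_k$ is odd and nondecreasing in $y_k$. So $g$ is triangular, with centred and uncorrelated components.

The marginal score is the conditional expectation of the joint score. Hence (2.6), applied to the marginal, bounds $A_{kk}=\mathbb E\,g_ks_k$ from below. Theorem 2.1 then gives

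$$
\Delta\le\prod_{k=1}^p\frac{\|g_k\|^2}{A_{kk}^2}\le\prod_{k=1}^p\frac{(k+1)(k+3)}{k(k+2)}=\frac{(p+1)(p+3)}3 .
$$

Now let $\rho\in\mathcal R$ be a convex nondecreasing function of any norm. This includes Huber's loss with any threshold and any scatter matrix. Let $\phi=t^T\varphi_\rho$ with $|t|=1$. The gradient of a norm is constant along rays, so $|\phi|$ is nondecreasing along almost every ray.

Write $\varepsilon=Z/\tau$, where $Z\sim N(0,I_p)$ and $\tau\sim|N(0,1)|$ are independent. Then $s(\varepsilon)=\mathbb E[\tau Z\mid\varepsilon]$. Given $Z$, the variables $|\phi(Z/\tau)|$ and $\tau$ are oppositely ordered, so their covariance is nonpositive. Therefore

$$
1=\mathbb E[\phi(Z/\tau)\,\tau\,t^TZ]\le\mathbb E\tau\cdot\mathbb E\big[|\phi|\,|t^TZ|\big]\le\sqrt{2/\pi}\,\|\phi\| .
$$

Thus $V_\rho\ge\frac\pi2I_p$ for every such loss. Table 1 compares the bounds.

*Table 1: Bounds for spherical Cauchy errors.*

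| | $p=10$ | $p=20$ | $p=50$ |
|---|---|---|---|
| Information bound for a unit contrast | 1.182 | 1.095 | 1.039 |
| $\sigma^2(t)$, at most | 1.192 | 1.098 | 1.040 |
| $t^TV_\rho t$ for a function of a norm, at least | 1.570 | 1.570 | 1.570 |
| $\Delta$, at most | 48 | 161 | 901 |
| $\det V_\rho$ for a function of a norm, at least | 91 | 8363 | $6\times10^9$ |

**Remark:** The optimum need not be attained by a single loss, and the approximating losses may be badly conditioned. The selection rule shows that the optimum is attainable asymptotically; we make no claim about its finite-sample performance. The representation (2.10) holds in probability, and A2 is not claimed to be minimal.

## Appendix

**Lemma A.1.** *Assume A1. Let $F\ge0$ be locally Lipschitz, with $F/f$ bounded and $\nabla F/f\in L^2$. If $G\in L^2$ is a vector field whose divergence is a nonnegative measure, then*

$$-\int G^T\nabla F\,dy=\int F\,d(\operatorname{div}G)\ge0 .$$

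*Also, $\mathbb E\phi s=\mathbb E\nabla\phi$ for bounded $C^1$ functions $\phi$ with bounded gradient.*

**Proof.** Integrate by parts against $F(y)\chi(|y|/R)$, where $\chi$ is a smooth nonincreasing cutoff equal to one near zero. The term containing $\chi'$ is $O(R^{-1}\mathbb E|G|)$. Let $R\to\infty$, using dominated convergence on the left and monotone convergence on the right. The last claim follows by the same cutoff. □

Taking $\phi=1$ and $\phi=\arctan(v^Ty)$ shows that $\mathbb Es=0$ and $\mathcal I>0$. The sign and vanishing assertions in Section 2 use $G=\phi v$. The symmetry assertions use $F=f$ and the divergence-free fields $g_ie_j-g_je_i$, where $i$ and $j$ are coordinates in the same block.

**Lemma A.2.** *If A1 holds and $f$ is even, then $\inf_j\Phi(V_{\rho_j})=\inf_{\rho\in\mathcal R}\Phi(V_\rho)$.*

**Proof.** Each function (2.9) has an odd gradient, bounded derivatives and a positive definite Hessian. So it lies in $\mathcal R_0$.

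By Theorem 2.1, it suffices to approximate a given $\rho\in\mathcal R_0$. Replacing $\rho$ by its even part replaces $\nabla\rho$ by its odd part. This preserves $H_\rho$ and does not increase $V_\rho$, so we may assume that $\rho$ is even.

Let $a_l^Ty+b_l$ be its tangent planes at a dense sequence of points. Then $\rho=\sup_l(|a_l^Ty|+b_l)$, and hence

$$L^{-1}\log\sum_{l\le L}e^{Lb_l}\cosh(La_l^Ty)\longrightarrow\rho(y).$$

The gradients are uniformly bounded and, by convexity, converge pointwise. So the sandwich matrices converge, and the $a_l$ span $\mathbb R^p$ for large $L$. The factor $L^{-1}$ does not affect the sandwich matrix. A small perturbation makes the coefficients rational. □

**Lemma A.3.** *Assume A1–A4.*

*(i) Let $\xi_i=K_i\,g(X_i,\varepsilon_i)$, with $|g|\le B$ where $K_i\ne0$. For any set $\mathcal S$ of $\ell$ indices,*

$$\operatorname{var}\sum_{i\in\mathcal S}\xi_i=\ell\operatorname{var}\xi_1+O\big(B^2\ell h^{d(2-2/\theta)}\big)=O(B^2\ell h^d).$$

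*(ii) Let $g_n$ be odd, with $\|g_n\|=1$ and $\sup|g_n|=O(\log^2n)$. Then, in distribution,*

$$(nh^d)^{-1/2}\sum_{2n_0<i\le n}K_ig_n(\varepsilon_i)\to N\Big(0,f_X(x)\int K^2\Big).$$

**Proof.** By A2, $|\operatorname{cov}(\xi_1,\xi_{1+k})|\le CB^2\min(h^{2d},k^{-\theta})$. Summing over $k$ proves (i).

For (ii), the terms have mean zero by symmetry. Split the indices into alternating large and small blocks, of lengths $\lfloor n^{\gamma-\eta}\rfloor$ and $\lfloor n^{\gamma-2\eta}\rfloor$. By A2 we can choose $\eta>0$ so that $1-\gamma+\eta<\theta(\gamma-2\eta)$. By (i), the small blocks and the incomplete last block contribute $o_P(1)$.

We use the inequality of Volkonskii and Rozanov (1959). If $W_1,\dots,W_L$ have modulus at most one and depend on successive blocks at distance at least $r$, then

$$\Big|\mathbb E\prod_l W_l-\prod_l\mathbb EW_l\Big|\le16(L-1)\alpha(r).$$

By the choice of $\eta$, the characteristic function of the sum of the large blocks therefore factorizes up to $o(1)$.

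Each large block sum is bounded by $O(n^{\gamma-\eta}\log^2n)=o(\sqrt{nh^d})$. By (i) and A3, their variances add up to $nh^d\{f_X(x)\int K^2+o(1)\}$. Lindeberg's theorem completes the proof. □
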